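# On leaves of bounded size in ranking median regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A forest that predicts rankings of $n$ items aggregates twice. Each leaf summarizes its $k$ training rankings by one ranking, and a Kemeny consensus of these summaries is returned. In binary classification, the analogous vote of votes is universally consistent for every fixed $k$. This paper asks which leaf rules have this property for rankings. Kemeny's rule itself does not: for all $n,k\geq 3$ and any tie-breaking, a bias of order $n^2/\sqrt{k}$ survives aggregation, even under strict stochastic transitivity. The main result covers every leaf rule. For $n$ large and $k\leq (n!)^2/n^{40}$, universal consistency forces the leaf to have the same pairwise margins as a single ranking drawn at random, up to a common factor. This fails for $k\geq (n!)^2/2+3$, so the threshold is $(n!)^2$ up to a polynomial factor. The proof bounds the degree of polynomial vector fields tangent to the hyperplanes along which the Kemeny median changes.

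## 1 Introduction

Many recommendation tasks require predicting how a user with features $X\in\mathbb{R}^d$ orders a set of items $[\![n]\!]=\{1,\ldots,n\}$. The user's preferences form a random permutation $\Sigma\in\mathfrak{S}_n$. In *ranking median regression* (RMR), a rule $s:\mathbb{R}^d\to\mathfrak{S}_n$ is judged by its risk
$$\mathcal{R}(s)=\mathbb{E}[d_\tau(s(X),\Sigma)],$$
where the Kendall distance $d_\tau$ counts discordant pairs. The minimum $\mathcal{R}^*$ is attained by predicting a *Kemeny median* of the conditional law $P_X$ of $\Sigma$. A Kemeny median of a law $P$ is a minimizer of $L_P(\sigma)=\mathbb{E}_{\Sigma\sim P}[d_\tau(\sigma,\Sigma)]$. Trees and nearest neighbor rules estimate it by a local consensus [2].

Clémençon and Korba [1] proposed to take a second Kemeny consensus, over randomized copies of such a rule. They proved that this *preserves* consistency, under stochastic transitivity and a margin condition. In classification, aggregation also *creates* consistency: a vote over subsampled nearest neighbor rules is universally consistent, although the individual rules are not [3, 4]. The number $k$ of neighbors is immaterial, because the majority of $k$ Bernoulli labels, with fair tie-breaking, leans the same way as a single label. This is one justification for growing forests with small leaves. We ask whether it carries over to rankings: *how may a leaf summarize $k$ rankings, if the Kemeny consensus of many leaves is to be consistent?*

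Returning one of the $k$ rankings at random always works. We prove that returning their Kemeny median never works once $k\geq3$ (Theorem 1). We then prove that the random draw is the only solution, up to a common rescaling of the pairwise margins, until $k$ reaches about $(n!)^2$ (Theorem 2). At that size other solutions appear (Theorem 3). The threshold is thus close to the square of the number of possible labels.

To our knowledge, this question has not been studied. Two-step aggregation is used in label ranking forests, for instance with the Borda count in [5]. The guarantees of [6] allow small leaves, but concern forests that regress each item separately under a score model. In social choice, the impossibility theorem of [7] concerns two-stage procedures that must be correct for every partition of the electorate. Here the groups are random samples, a much weaker requirement, and no anonymity, neutrality, Pareto or independence axiom is imposed. Our main tool is the restriction technique for logarithmic derivations of hyperplane arrangements [8].

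Section 2 reduces consistency to a property of the leaf rule. Section 3 treats Kemeny leaves and section 4 arbitrary ones. Section 5 gives a small example.

## 2 Background and Preliminaries

**Margins and medians.** Let $V$ be the space of skew-symmetric $n\times n$ arrays, of dimension $D=n(n-1)/2$. It carries the inner product $\langle v,v'\rangle=\sum_{i<j}v_{ij}v'_{ij}$, with unit vectors $e_{ij}=-e_{ji}$. We identify a ranking $\sigma$ with the array such that $\sigma_{ij}=1$ when $i$ precedes $j$. We also write rankings as words, best item first.

The *margins* of $P$ are $q(P)=\sum_\sigma P(\sigma)\sigma$. Thus $q_{ij}=2p_{ij}-1$, where $p_{ij}$ is the probability that $i$ precedes $j$. Since
$$L_P(\sigma)=\big(D-\langle\sigma,q(P)\rangle\big)/2,$$
the medians of $P$ form the set $\mathrm{Med}(q(P))$, where $\mathrm{Med}(v)=\operatorname{argmax}_\sigma\langle\sigma,v\rangle$. Note that $\mathrm{Med}(v')\subset\mathrm{Med}(v)$ for $v'$ close enough to $v$. Swapping two adjacent items changes a ranking by $\pm2e_{ij}$, so the linear map $q$ sends the signed measures of total mass zero onto $V$.

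The law $P$ is *strictly stochastically transitive*, written $P\in\mathcal{T}$, if its margins are nonzero and their signs form a ranking $\sigma_P^*$. In that case $L_P(\sigma)-L_P(\sigma^*_P)$ is the sum of $|q_{ij}|$ over the pairs on which $\sigma$ and $\sigma_P^*$ disagree.

**Leaf rules.** A *leaf rule of size $k$* is a possibly randomized map $F:\mathfrak{S}_n^k\to\mathfrak{S}_n$. For $\Sigma_1,\ldots,\Sigma_k$ i.i.d. with law $P$, set
$$r_F(P)=\mathbb{E}[F(\Sigma_1,\ldots,\Sigma_k)]\in V.$$
This is a homogeneous polynomial of degree $k$ in the numbers $P(\sigma)$. The expected loss of one leaf is
$$\ell_F(P)=\mathbb{E}\big[L_P(F(\Sigma_1,\ldots,\Sigma_k))\big]=\big(D-\langle r_F(P),q(P)\rangle\big)/2.\tag{1}$$
The *random draw* returns one of its inputs uniformly at random, so that $r_F=q$. A *Kemeny leaf rule* always returns a median of the empirical law of its inputs, with arbitrary tie-breaking. We study the following instance of the procedure of [1].

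> **ENSEMBLE WITH LEAF RULE $F$**
>
> **Inputs.** $N$ i.i.d. copies of $(X,\Sigma)$, a subsample size $m$, an ensemble size $B$, a query point $x$.
>
> 1. (LEAVES.) Repeat $B$ times independently: draw $m$ training points without replacement, and apply $F$ to the labels of the $k$ points nearest to $x$. Distance ties are broken by order of drawing.
> 2. (CONSENSUS.) Return a Kemeny median $\bar s_B(x)$ of the $B$ rankings obtained.

Throughout, $F$ is fixed, while $B\to\infty$, $m\to\infty$ and $m/N\to0$. The ensemble is *consistent* if $\mathcal{R}(\bar s_B)\to\mathcal{R}^*$ in probability. It is *universally consistent* if this holds for every law of $(X,\Sigma)$. Its limit is identified by a standard argument, in the spirit of [3].

**Proposition 1.** *The probability that $\bar s_B(X)\in\mathrm{Med}(r_F(P_X))$ tends to one.*

*Proof.* It suffices to show that each coordinate of the average of the $B$ leaves converges in probability to that of $r_F(P_X)$. Given $X$ and the data, this coordinate has variance at most $1/B$. Given $X$, its conditional mean is a $U$-statistic of order $m$ with kernel bounded by one, so it has variance at most $m/N$ [9].

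The expectation of this $U$-statistic differs from the target by at most $\sum_{i\leq k}\mathbb{E}[\|P_{X_{(i)}}-P_X\|_1\mid X]$, where $X_{(i)}$ is the $i$-th nearest neighbor of $X$ among $m$ independent points. This tends to zero in $L^1$. Indeed, $\sum_{i\leq k}\mathbb{E}|f(X_{(i)})-f(X)|\to0$ for every integrable $f$ and fixed $k$ [10, Lemma 5.4]. □

Call $F$ *faithful* at $P$ if $\mathrm{Med}(r_F(P))\subset\mathrm{Med}(q(P))$. The ensemble is consistent whenever $F$ is almost surely faithful at $P_X$. In particular, the random draw is universally consistent. Conversely, taking $X$ independent of $\Sigma$ shows that universal consistency requires
$$\mathrm{Med}(r_F(P))\cap\mathrm{Med}(q(P))\neq\emptyset\quad\text{for all }P.\tag{2}$$
Our negative results use only this independent case. They therefore hold equally for any way of selecting $k$ points of the subsample without looking at their labels.

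## 3 Aggregation of Local Kemeny Medians

Let $\hat q$ denote the margins of the sample in a Kemeny leaf. The excess loss of that leaf is at most $\sum_{i<j}|\hat q_{ij}-q_{ij}|$, whose expectation is at most $D/\sqrt{k}$. In the worst case, aggregating infinitely many leaves improves on this by no more than a constant factor.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. For all $n\geq3$, $k\geq3$ and every Kemeny leaf rule $F$ of size $k$, there is $P\in\mathcal{T}$ such that*
$$L_P(\pi)-L_P(\sigma_P^*)\geq c\,n^2/\sqrt{k}\qquad\text{for all }\pi\in\mathrm{Med}(r_F(P)).$$
*In particular, the ensemble is inconsistent when $P_X=P$.*

*Proof.* **Step 1: for $n=3$, some $P\in\mathcal{T}$ has $\sigma_P^*\notin\mathrm{Med}(r_F(P))$.** Suppose otherwise, and write $r=r_F$. Then $r_{12}\geq0$ when $\sigma_P^*=123$, and $r_{12}\leq0$ when $\sigma_P^*=213$. By continuity, $r_{12}$ vanishes at every fully supported $P$ with $q_{12}=0$ and $q_{13},q_{23}>0$. Being a polynomial, it vanishes at every $P$ with $q_{12}=0$.

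Give the rankings $123,\,231,\,312$ the probabilities $a,\,1/2,\,1/2-a$, so that $q_{12}=0$. Let $I,J,L$ be their counts in the sample. Let $\varphi(I,J,L)$ be the probability that $F$ puts $2$ before $1$ given these counts. It does not depend on $a$, and we have shown that
$$\mathbb{E}[\varphi(I,J,L)]=1/2\quad\text{for all }a\in[0,1/2].\tag{3}$$
The total distances from $123,\,231,\,312$ to the sample are $2(k-I)$, $2(k-J)$, $2(k-L)$. Those from their reversals are $k+2I$, $k+2J$, $k+2L$. Hence a ranking with count above $k/2$ is the unique median, and $\varphi=1$ when $J>k/2$.

Let $k$ be even. Taking $a=1/2$ and $a=0$ in (3) gives $\varphi(k/2,k/2,0)=\varphi(0,k/2,k/2)=1/2$. If $J=k/2$ and $I,L>0$, which is possible as $k\geq4$, then $231$ is the unique median and $\varphi=1$. For $a=1/4$ we obtain
$$\mathbb{E}[\varphi]>\mathbb{P}\{J>k/2\}+\tfrac12\mathbb{P}\{J=k/2\}=\tfrac12,$$
which contradicts (3).

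Let $k$ be odd. Then $\mathbb{P}\{J>k/2\}=1/2$, so (3) with $a=1/4$ forces $\varphi=0$ whenever $J<k/2$. Take a sample with $I,J,L<k/2$, which exists as $k\geq3$. On this sample, $F$ almost surely puts $1$ before $2$. The same argument with the items rotated shows that it puts $2$ before $3$, and $3$ before $1$. This is impossible.

**Step 2: a uniform bound for $n=3$.** We claim that there is $c_0\in(0,1]$ such that, for all $k\geq3$ and all Kemeny leaf rules $F$, some $P\in\mathcal{T}$ and some ranking $\nu$ satisfy
$$\min_{i<j}|q_{ij}(P)|\geq c_0/\sqrt{k},\qquad\langle\nu-\sigma_P^*,r_F(P)\rangle\geq c_0.\tag{4}$$
For each fixed $k$, this follows from Step 1 by a finite covering argument, since the Kemeny leaf rules form a compact set and $r_F(P)$ is continuous in $F$. It remains to treat large $k$.

Let $G$ be a centered Gaussian vector with the covariance of a uniform ranking, which is nondegenerate. Let $R(v)$ be the expectation of the almost surely unique element of $\mathrm{Med}(v+G)$. As a Gaussian convolution of a bounded function, $R$ is real analytic.

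Suppose that $\operatorname{sign}(v)\in\mathrm{Med}(R(v))$ whenever $\operatorname{sign}(v)$ is a ranking. As in Step 1, $R_{12}$ then vanishes on an open part of the plane $v_{12}=0$, hence on all of it. But for $v_{12}=0$ and $v_{23}=v_{31}\to+\infty$, the vector $R(v)$ tends to the ranking $231$, so $R_{12}\to-1$. This contradiction provides $v$, a ranking $\sigma^*=\operatorname{sign}(v)$ and a ranking $\nu$ with $\langle\nu-\sigma^*,R(v)\rangle>0$.

Choose a signed measure $w$ of mass zero with $q(w)=v$, and let $P_k$ be the uniform law plus $w/\sqrt{k}$. For large $k$ we have $P_k\in\mathcal{T}$, with margins $v/\sqrt{k}$. By the central limit theorem, $\sqrt{k}\,\hat q$ converges in law to $v+G$. The arrays with several medians form a closed null set. Hence $r_F(P_k)\to R(v)$ uniformly over Kemeny leaf rules, and (4) follows.

**Step 3: general $n$.** Let $t=\lfloor n/3\rfloor$. Lift a ranking $\sigma$ of three items to $\tilde\sigma\in\mathfrak{S}_n$ by replacing each item with a block of $t$ items in a fixed order, and appending the remaining items in a fixed order.

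Consider a lifted sample and a candidate ranking $\pi$. The pairs joining two blocks contribute to the loss of $\pi$ exactly $t^2$ times the average loss of its restriction to a random transversal of the blocks. The sample is unanimous on all other pairs. A lifted median minimizes both contributions at once, so every median of the lifted sample restricts to a median on every transversal. Applying $F$ to the lifted sample and restricting to a random transversal therefore defines a Kemeny leaf rule on three items.

Take $P$ and $\nu$ from (4) for this rule, and let $\tilde P\in\mathcal{T}$ be the lift of $P$. Every $\pi\in\mathrm{Med}(r_F(\tilde P))$ satisfies
$$c_0t^2\leq\langle\tilde\nu-\tilde\sigma_P^*,r_F(\tilde P)\rangle\leq\langle\pi-\tilde\sigma_P^*,r_F(\tilde P)\rangle\leq2\,d_\tau(\pi,\tilde\sigma_P^*).$$
Each discordant pair costs at least $c_0/\sqrt{k}$, so the excess loss of $\pi$ is at least $c_0^2t^2/(2\sqrt{k})$. □

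The margins of the counterexample have to shrink with $k$. Suppose that $P\in\mathcal{T}$, that all $|p_{ij}-1/2|\geq h$, and that $k\geq h^{-2}\log n$. By Hoeffding's inequality, a Kemeny leaf then returns $\sigma_P^*$ with probability above $1/2$, so it is faithful at $P$.

## 4 Aggregation with Arbitrary Leaf Rules

One could hope to remove the bias by designing a different leaf rule. The main result shows how little room there is for this.

**Theorem 2.** *Let $n$ be larger than an absolute constant, and let $k\leq(n!)^2/n^{40}$. If a leaf rule $F$ of size $k$ satisfies (2), in particular if its ensemble is universally consistent, then there is a real polynomial $g$ such that*
$$r_F(P)=g(P)\,q(P)\quad\text{for all }P.\tag{5}$$

Because the factor $g$ is common to all pairs, one easy comparison prevents the leaf from sharpening any of the others.

**Corollary 1.** *Under these assumptions, suppose that $p_{ij}\geq1-\eta$ for some pair, with $0\le\eta<1/2$. Then $\ell_F(P)$ is at least the loss of the random draw minus $\eta D/(1-2\eta)$. If $\eta=0$ and $F$ respects unanimous comparisons, then $r_F(P)=q(P)$.*

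*Proof.* Since $g(P)q_{ij}\leq1$, we have $g(P)\leq1/(1-2\eta)$. By (1), the gain over the random draw is $(g(P)-1)\|q(P)\|^2/2$, and $\|q(P)\|^2\le D$. In the last case, the $ij$ coordinate of (5) reads $1=g(P)$. □

The factor $g$ need not be constant. Take $k=3$, return the third input when the first two are reversals of each other, and draw at random otherwise. This gives (5) with $g(P)=1+\frac23\mathbb{P}\{\Sigma_2=-\Sigma_1\}$.

The proof of Theorem 2 uses the following notions. A *field* on a real vector space $W$ is a polynomial map $\theta:W\to W$. It is *tangent* to a linear form $\alpha$ if $\alpha(\theta(v))=0$ whenever $\alpha(v)=0$. It is *radial* if $\theta(v)=g(v)v$ for a polynomial $g$. Let $\mathcal{A}$ be the set of differences $\sigma-\nu$ of distinct rankings such that $\mathrm{Med}(v)=\{\sigma,\nu\}$ for some $v$. These are the edge directions of the linear ordering polytope, and we view them as linear forms on $V$.

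Condition (2) will give fields tangent to $\mathcal{A}$. We shall restrict a non-radial such field, one hyperplane at a time, to a plane in which it has too many invariant lines. Lemma 1 is the restriction step. Lemma 2 supplies many elements of $\mathcal{A}$, and Lemma 3 shows that many of them stay distinct on a suitable plane.

Lemma 1 is a version of Propositions 2.12 and 2.15 of [8], which rest on an argument of Terao. We prove the form that we need.

**Lemma 1.** *Let $A$ be a finite set of linear forms on $W$, let $\gamma$ be a nonzero form, and set $H=\ker\gamma$. Suppose that $A$ contains forms $\alpha_0,\ldots,\alpha_k$ and $\alpha_0',\ldots,\alpha_k'$ such that*

- *each $\alpha_t-\alpha_t'$ is a nonzero multiple of $\gamma$;*
- *the restrictions $\alpha_t|_H$ are nonzero and pairwise non-proportional.*

*If $W$ carries a non-radial field of degree at most $k$ tangent to all forms of $A$, then $H$ carries such a field tangent to their restrictions.*

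*Proof.* Let $A'$ consist of the forms of $A$ that are not multiples of $\gamma$. It contains all the $\alpha_t$ and $\alpha'_t$. Choose a non-radial field $\theta$ tangent to $A'$ of least degree. This degree is at most $k$.

If $v\in H$ and $\alpha_t(v)=0$, then $\alpha_t'(v)=0$ too, and so $\gamma(\theta(v))=0$. Thus $\gamma\circ\theta$ vanishes on $k+1$ distinct hyperplanes of $H$, and hence on $H$. It follows that $\theta$ restricts to a field on $H$, tangent to the restrictions of all forms of $A$.

Suppose that this restriction is radial. Then $\theta(v)=g(v)v+\gamma(v)\theta'(v)$ on $W$, for a polynomial $g$ and a field $\theta'$ of lower degree than $\theta$. The field $\theta'$ is not radial, since $\theta$ is not. For $\alpha\in A'$, the product $\gamma\cdot(\alpha\circ\theta')$ vanishes identically on $\ker\alpha$, while $\gamma$ does not. So $\theta'$ is tangent to $A'$, contradicting minimality. □

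A pair of rankings of a set $U$ is *simple* if no proper subset of $U$ with at least two items is an interval of both. We use three classical facts.

- The proportion of simple pairs tends to $e^{-2}$ as $|U|\to\infty$ [11].
- For $|U|\ge4$, the graph of discordant pairs of a simple pair is prime, that is, it has no nontrivial module (see [12]).
- In a prime graph, any two edges are linked by a chain of edges in which consecutive terms have the form $ij$, $il$, with $jl$ a non-edge [13].

Part (i) below is a case of Young's description of the edges of the linear ordering polytope [14].

**Lemma 2.** *(i) If $n\geq4$ and $(\sigma,\nu)$ is simple, then $\sigma-\nu\in\mathcal{A}$.*

*(ii) Partition $[\![n]\!]$ into $S=\{a_1,\ldots,a_t\}$, $Z=\{z_1,\ldots,z_t\}$ and $U$, with $t\ge1$ and $u=|U|\geq4$. Let $(\pi,\rho)$ be a simple pair on $U$, and let $[S]$, $[Z]$ be arbitrary orderings of $S$, $Z$. Then the following pair is simple:*
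$$\sigma=z_1a_1z_2a_2\cdots z_ta_t\,\pi_1\cdots\pi_u,\qquad\nu=[S]\,\rho_1\rho_2\,[Z]\,\rho_3\cdots\rho_u.\tag{6}$$

*Proof.* (i) On rankings, the form $e_{ij}+e_{jl}+e_{li}$ takes the values $\pm1$, according to the cyclic orientation of the triple. Let $v$ be $\sigma+\nu$ plus the sum of those forms of this kind that equal $1$ at both $\sigma$ and $\nu$. Both rankings maximize every term. Hence $\omega\in\mathrm{Med}(v)$ if and only if $\omega$ has every pairwise comparison and every cyclic orientation that $\sigma$ and $\nu$ share.

Suppose that $ij$ and $il$ are discordant and $jl$ is not, say with $j$ before $l$. Then $\sigma$ and $\nu$ restrict to $ijl$ and $jli$, in some order, and these have the same orientation. So $\omega$ also restricts to one of them: it follows $\sigma$ on both $ij$ and $il$, or $\nu$ on both. By the chain property, $\omega\in\{\sigma,\nu\}$.

(ii) Let $I$ be a common interval with at least two items, and suppose first that $|I\cap U|\leq1$. As an interval of $\sigma$, either $I$ meets both $S$ and $Z$, or $I=\{a_t,\pi_1\}$. In the first case, $\nu$ shows that $\rho_1,\rho_2\in I$, a contradiction. In the second case $\pi_1=\rho_1$, so $U\setminus\{\pi_1\}$ is a common interval of $\pi$ and $\rho$, again a contradiction.

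Thus $I\cap U$ is a common interval of $\pi$ and $\rho$ with at least two items, and $U\subset I$. Then $\nu$ gives $Z\subset I$, and $\sigma$ gives $I=[\![n]\!]$. □

From now on, the pairs $i<j$ are listed by increasing $j$, and then by increasing $i$.

**Lemma 3.** *Let $U$ be a set of $u$ items, with $u$ larger than an absolute constant. Let $\xi_{ij}$, for $i<j$ in $U$, be nonzero integers whose $2$-adic valuations increase strictly along the list. Then $\langle\pi-\rho,\xi\rangle$ takes at least $(u!)^2/u^{23}$ values as $(\pi,\rho)$ ranges over the simple pairs on $U$.*

*Proof.* We may assume that $U=[\![u]\!]$. Write
$$\tfrac12\langle\pi-\rho,\xi\rangle=\sum_{j=2}^u\Delta_j,\qquad\Delta_j=\tfrac12\sum_{i<j}(\pi_{ij}-\rho_{ij})\xi_{ij}.$$
Let $T_j$ be the least power of two that does not divide $\xi_{j-1,j}$. It divides $\Delta_l$ for all $l>j$.

Build $(\pi,\rho)$ by inserting the items $2,\ldots,u$ successively into both rankings. There are $j^2$ choices for item $j$. Given the earlier insertions, say that two choices *collide* if they give the same $\Delta_j$ modulo $T_j$. Let $M_j(\pi,\rho)\geq1$ be the number of choices that collide with the actual one, itself included.

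Fix an integer $w$. At each step $j$, pick uniformly among the choices such that $\Delta_2+\cdots+\Delta_j\equiv w \pmod{T_j}$, and stop if there is none. This procedure outputs any given pair with $\sum_j\Delta_j=w$ with probability $\prod_jM_j^{-1}$. For each $w$, these probabilities sum to at most one. The number of values is therefore at least
$$\sum_{(\pi,\rho)\text{ simple}}\ \prod_jM_j^{-1}\ \geq\sum_{(\pi,\rho)\text{ simple}}2^{-\sum_j(M_j-1)}.\tag{7}$$

We next bound $\mathbb{E}[M_j-1]$ for independent uniform $\pi$ and $\rho$. For $I\subset[\![j-1]\!]$, put $\xi(I)=\sum_{i\in I}\xi_{ij}$. These sums are distinct modulo $T_j$, because the terms have distinct valuations, all smaller than that of $T_j$.

Two distinct choices for item $j$ differ by moving it across an interval $I$ of the current first ranking and an interval $J$ of the current second ranking. They collide when $\xi(I)\equiv\pm\xi(J) \pmod{T_j}$, the sign being given by the relative direction of the two moves. In that case both intervals are nonempty. Moreover, $I$, $J$ and the sign determine the unordered pair of choices. For a given sign, each of $I$ and $J$ determines the other.

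A nonempty $I\subset[\![j-1]\!]$ is an interval of a uniform ranking with probability $\lambda(I)=(j-|I|)/\binom{j-1}{|I|}$. By independence and the Cauchy–Schwarz inequality, the expected number of unordered colliding pairs is at most
$$2\sum_{I\neq\emptyset}\lambda(I)^2=2\sum_{a=1}^{j-1}\frac{(j-a)^2}{\binom{j-1}{a}}=2j+O(1).$$
Indeed, the term $a=1$ equals $j-1$. The terms $a=2$ and $a\geq j-3$ are bounded, and each remaining term is at most $j^2/\binom{j-1}{3}=O(1/j)$.

The actual choice is uniform among the $j^2$ possibilities, so $\mathbb{E}[M_j-1]\leq4/j+O(j^{-2})$. For large $u$, the pair is simple with probability at least $1/8$. Conditionally on this event, $\sum_j(M_j-1)$ thus has mean at most $32\log u+O(1)$. By Jensen's inequality, (7) is at least a constant times $(u!)^2u^{-32\log2}$. Finally, $32\log2<23$. □

*Proof of Theorem 2.* **Step 1: tangency.** Let $\alpha=\sigma-\nu\in\mathcal{A}$, with $\mathrm{Med}(v)=\{\sigma,\nu\}$. After scaling $v$ down, we have $v=q(P_0)$ for a fully supported law $P_0$. For $P$ near $P_0$, the unique median is $\sigma$ if $\langle\alpha,q(P)\rangle>0$, and $\nu$ if $\langle\alpha,q(P)\rangle<0$. By (2), $\langle\alpha,r_F(P)\rangle$ is nonnegative in the first case and nonpositive in the second. It therefore vanishes at the laws near $P_0$ with $\langle\alpha,q(P)\rangle=0$. Being a homogeneous polynomial, it vanishes on this whole hyperplane of $\mathbb{R}^{\mathfrak{S}_n}$.

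Fix a linear right inverse $\iota$ of $q$. For each $z\in\ker q$, the field $v\mapsto r_F(z+\iota v)$ has degree at most $k$ and is tangent to $\mathcal{A}$. If all these fields are radial, then $q_{ij}\,(r_F)_{i'j'}=q_{i'j'}\,(r_F)_{ij}$ identically, and (5) follows by unique factorization. So suppose, for a contradiction, that $V$ carries a non-radial field of degree at most $k$ tangent to $\mathcal{A}$.

**Step 2: the plane.** Call the items $1,\ldots,n-4$ *main* and the last four *auxiliary*. Let $(i_1,j_1),(i_2,j_2),\ldots$ be the list of pairs of main items. Define $\xi\in V$ by $\xi_{i_sj_s}=(-2)^s$, and $\xi_{ij}=0$ on all pairs containing an auxiliary item. The plane $\Pi$ spanned by $\xi$ and $e_{n-1,n}$ is cut out by the following independent equations:

(a) $v_{ij}=0$, for each pair $\{i,j\}\neq\{n-1,n\}$ containing an auxiliary item;

(b) $v_{i_{s+1}j_{s+1}}+2v_{i_sj_s}=0$, for each two consecutive main pairs.

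We impose them one at a time, those of type (a) first, and check that Lemma 1 applies each time to the restrictions of $\mathcal{A}$.

The forms will come from (6), with $2\le t\leq4$, with $Z$ made of auxiliary items and $U$ of main items. Fix the orderings of $S$ and $Z$ in both rankings, and let $(\pi,\rho)$ vary. By Lemma 2, $\sigma-\nu\in\mathcal{A}$. Since $\xi$ vanishes on pairs meeting $Z$, and $S$ precedes $U$ in both rankings,
$$\langle\sigma-\nu,\xi\rangle=\text{constant}+\langle\pi-\rho,\xi|_U\rangle.\tag{8}$$
As $u\geq n-8$, Lemma 3 shows that (8) takes at least $K=(n!)^2/n^{39}$ values. For large $n$ we have $(K-1)/2\geq k+2$.

**Step 3: equations of type (a).** Let $Z$ consist of the auxiliary items other than $i$ and $j$. Let $S$ consist of $i$ and $j$, together with a further main item if this is needed to have $|S|=|Z|$. Make $i$ and $j$ adjacent in $[S]$, and obtain $\nu'$ from $\nu$ by swapping them. The forms $\alpha=\sigma-\nu$ and $\alpha'=\sigma-\nu'$ lie in $\mathcal{A}$ and differ by $\pm2e_{ij}$.

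The new hyperplane $H$ contains all arrays supported on main pairs. By (8), the forms $\alpha$ have at least $K$ distinct restrictions to these arrays. Their entries lie in $\{0,\pm2\}$, so two distinct nonzero restrictions are proportional only if they are opposite. At least $(K-1)/2$ of them are thus nonzero and pairwise non-proportional, and Lemma 1 applies.

**Step 4: equations of type (b).** Write $(i,j)$ and $(i',j')$ for the two consecutive pairs. They are disjoint, or $j=j'$, or they are $(1,2)$ and $(1,3)$. Let $Z$ be the four auxiliary items, with $n-1$ before $n$ in $\sigma$ and after $n$ in $\nu$. Let $S$ consist of four main items, including $i,j,i',j'$.

Take $a_1=i$ and $a_2=j$, and obtain $\sigma'$ from $\sigma$ by exchanging them. Equations (a) hold on the current subspace, so $\sigma-\sigma'$ restricts there to $2e_{ij}$.

According to the three cases, let $[S]$ begin with the word on the left below, and obtain $\nu'$ by substituting the word on the right:
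$$j\,i\,j'\,i'\to i\,j\,i'\,j',\qquad j\,i\,i'\to i\,i'\,j,\qquad 2\,3\,1\to1\,2\,3.$$
In each case $\nu'-\nu=2e_{ij}+2e_{i'j'}$. The forms $\alpha=\sigma-\nu$ and $\alpha'=\sigma'-\nu'$ lie in $\mathcal{A}$. On the current subspace they differ by $2(e_{i'j'}+2e_{ij})$, as required.

Moreover, $\langle\alpha,e_{n-1,n}\rangle=2$, while $\langle\alpha,\xi\rangle$ takes at least $K$ values. So at least $K$ of the forms $\alpha$ are nonzero and pairwise non-proportional on $\Pi$, and hence on $H\supset\Pi$. Lemma 1 applies again.

**Step 5: conclusion.** We have obtained a non-radial field $\theta$ on $\Pi$, of degree at most $k$, tangent to the restrictions of $\mathcal{A}$. By Step 4, it maps at least $k+2$ distinct lines through the origin into themselves. The polynomial $\det(v,\theta(v))$ has degree at most $k+1$ and vanishes on these lines, so it is zero. Hence $\theta$ is radial, a contradiction. □

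The exponent $40$ has not been optimized, and Theorem 2 gives no information for small $n$. The next result shows that the factor $(n!)^2$ is the right one. It also shows that the large threshold comes from laws outside $\mathcal{T}$.

**Theorem 3.** *Let $n\geq3$ and $k\geq(n!)^2/2+3$. There is a leaf rule of size $k$, always returning one of its inputs, such that:*

1. *it is faithful at every $P$, so that its ensemble is universally consistent;*
2. *its loss never exceeds that of the random draw, and is strictly smaller for some $P$ with $p_{12}=1$.*

*In particular, (5) fails. If faithfulness is only required on $\mathcal{T}$, such a rule exists for every $k\geq3$.*

*Proof.* We adapt a standard construction of tangent fields (see [8, §3.7]). Set
$$\theta_{ij}(v)=v_{ij}\prod_{(\sigma,\nu):\ \sigma_{ij}=1,\ \nu_{ij}=-1}\langle\sigma-\nu,v\rangle^2.$$
This is a product of $1+(n!)^2/2\leq k-2$ linear forms. Evaluating each factor at a different input among $\Sigma_3,\ldots,\Sigma_k$ gives a bounded statistic $\Theta_{ij}$ with mean $\theta_{ij}(q(P))$.

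Let $F$ be the random draw, with one modification. If $\Sigma_1$ and $\Sigma_2$ differ only on a pair $i<j$, then the one that puts $i$ before $j$ is drawn with probability $1/k+\varepsilon\Theta_{ij}/2$, and the other with probability $1/k-\varepsilon\Theta_{ij}/2$. This is well defined for small $\varepsilon>0$. Let $w_{ij}(P)$ be the probability that $\Sigma_1$ and $\Sigma_2$ differ only on that pair. Then, with $q=q(P)$,
$$(r_F)_{ij}=q_{ij}+\varepsilon\,w_{ij}(P)\,\theta_{ij}(q).$$

Let $\alpha=\sigma-\nu$ be any difference of distinct rankings. The form $\alpha$ divides $\theta_{ij}$ whenever $\alpha_{ij}\neq0$. Hence $|\langle\alpha,r_F-q\rangle|\leq\varepsilon C_n|\langle\alpha,q\rangle|$, where $C_n$ depends only on $n$. For $\varepsilon<1/C_n$, the arrays $r_F$ and $q$ therefore order all rankings in the same way, and $F$ is faithful.

By (1), the gain over the random draw is $\frac\varepsilon2\sum_{i<j}w_{ij}q_{ij}\theta_{ij}(q)$, a sum of nonnegative terms. Now let the support of $P$ be the set of all rankings that put $1$ before $2$. Then $w_{13}>0$. Adjacent swaps show that the margins of such laws fill an open subset of the affine hyperplane $q_{12}=1$, on which no nonzero linear form vanishes identically. So $q_{13}\theta_{13}(q)>0$ for generic such $P$, and the gain is positive. As $(r_F)_{12}=q_{12}=1$ and $r_F\neq q$, (5) fails.

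For the last assertion, use $\theta_{ij}(v)=v_{ij}$ instead. Then $(r_F)_{ij}=(1+\varepsilon w_{ij})q_{ij}$ has the sign of $q_{ij}$, which gives faithfulness on $\mathcal{T}$. The proof of property 2 is unchanged. □

## 5 Numerical Illustration

The bias of Theorem 1 can be computed by hand. Take $n=k=3$ and
$$P(123)=0.31,\qquad P(213)=0.29,\qquad P(231)=P(312)=0.20.$$
Let $F$ be Kemeny's rule with uniform tie-breaking. It follows the three pairwise majorities unless the sample is $\{123,231,312\}$. That sample has probability $0.0744$, and on it each majority is overturned with probability $1/3$. The probability that $F$ puts $i$ before $j$ is thus $3p_{ij}^2-2p_{ij}^3\pm0.0248$.

| Leaf rule | 1 before 2 | 1 before 3 | 2 before 3 | Limit of the ensemble |
|---|---|---|---|---|
| Random draw | 0.5100 | 0.6000 | 0.8000 | 123 |
| Kemeny median | 0.4902 | 0.6728 | 0.8712 | 213 |

Table 1: Pairwise probabilities for the output of one leaf.

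Both rows are strictly stochastically transitive, but their medians differ. With Kemeny leaves, the excess risk tends to $0.02$ instead of zero.

The defect comes from rounding each leaf to a ranking. If the leaves return their empirical margins, and one Kemeny consensus is computed from the average, the proof of Proposition 1 applies with $q$ in place of $r_F$. That procedure is universally consistent for every leaf size.

## References

[1] S. Clémençon and A. Korba. On aggregation in ranking median regression. In *Proceedings of ESANN*, 2018.

[2] S. Clémençon, A. Korba, and E. Sibony. Ranking median regression: Learning to order through local consensus. arXiv:1711.00070, 2017.

[3] G. Biau, L. Devroye, and G. Lugosi. Consistency of random forests and other averaging classifiers. *Journal of Machine Learning Research*, 9:2015–2033, 2008.

[4] P. Hall and R. J. Samworth. Properties of bagged nearest neighbour classifiers. *Journal of the Royal Statistical Society B*, 67(3):363–379, 2005.

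[5] Y. Zhou and G. Qiu. Random forest for label ranking. arXiv:1608.07710, 2016.

[6] D. Fotakis, A. Kalavasis, and E. Psaroudaki. Label ranking through nonparametric regression. arXiv:2111.02749, 2021.

[7] J. Mori. The impossibility of a gerrymander-proof representative democracy. arXiv:2607.05660, 2026.

[8] T. Abe, A. Dimca, and G. Sticlaru. Addition-deletion results for the minimal degree of logarithmic derivations of arrangements. arXiv:1908.06885, 2019.

[9] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Annals of Mathematical Statistics*, 19(3):293–325, 1948.

[10] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[11] M. H. Albert, M. D. Atkinson, and M. Klazar. The enumeration of simple permutations. *Journal of Integer Sequences*, 6, Article 03.4.4, 2003.

[12] M. Habib and C. Paul. A survey of the algorithmic aspects of modular decomposition. *Computer Science Review*, 4(1):41–59, 2010.

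[13] T. Gallai. Transitiv orientierbare Graphen. *Acta Mathematica Academiae Scientiarum Hungaricae*, 18:25–66, 1967.

[14] H. P. Young. On permutations and permutation polytopes. *Mathematical Programming Study*, 8:128–140, 1978.
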